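# Codes, Not Components: The Finite-State Optimum of the Algebra Objective on Slow Product Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozdoba and Mannor reduce a dynamical system by maximizing $\|T_\phi\|_{\mathrm{HS}}^2$, the squared Hilbert–Schmidt norm of the transfer operator on the $\sigma$-algebra of an embedding $\phi$. On a product system this objective rewards every whole component that is added. We ask how large it can be when $\phi$ takes $K$ values, and what its maximizers keep.

For $N$ independent copies of one component we prove $\|T_\phi\|_{\mathrm{HS}}^2\le K^{3-2\alpha}$, where $\alpha$ is the hypercontractive index of the component. The bound covers symmetric two-state components of autocorrelation $\lambda\ge9/10$, Gaussian components with $\lambda\ge3/5$, and every irreducible reversible finite-state chain at a short enough lag. The exponent is optimal when $N$ is unrestricted. In the first two cases it equals $(3\lambda-1)/(1+\lambda)$, strictly below what a direct use of hypercontractivity gives.

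The sharp bound constrains the maximizers. Take two-state components with fixed $\lambda\in[9/10,1)$, a budget of $k$ binary coordinates, and $N\ge k^2$. This budget could store $k$ components exactly. Yet every maximizer recovers at most $O(\varepsilon^{-2}\log k)$ components to a fraction $\varepsilon$ of their predictable variance.

## 1 Introduction

Low-rank models of a transfer operator, such as VAMP (Wu and Noé, 2020), can fill their rank with products of slow modes and omit other components altogether. Kozdoba and Mannor (2026) call this *linear masking*. Their remedy is the *algebra objective*, which credits an embedding with every function of its coordinates.

They also examine what one more coordinate buys (their Proposition G.1). For independent two-state components of autocorrelation $\lambda$, a product of components already held adds nothing, while a new component multiplies the score by $1+\lambda^2$. Keeping $k$ components therefore scores $(1+\lambda^2)^k$. That computation compares subsets of components. It leaves open how far the score can be improved by other embeddings of the same size, and whether the best of them keep components at all.

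**A finite budget.** On a finite state space one real coordinate can be injective, so a budget binds only at finite precision. We let the embedding take $K$ values. This describes a Markov state model with $K$ states, or $k$ binary coordinates when $K=2^k$.

**The optimal rate.** For slow two-state components, and sufficiently many of them, we show that the optimum is
$$K^{\frac{3\lambda-1}{1+\lambda}+o(1)}.$$
It is reached by random codes, in which every cell involves all the components. Such codes are known from the extraction of common randomness. Our main contribution is the matching upper bound (Theorem 4.1), which also holds for slow Gaussian components and for reversible finite-state chains at short lag.

The score is a sum of $K^2$ terms, one for each pair of cells. Hypercontractivity bounds each of the $K$ diagonal terms. We prove that the sum of those $K$ bounds already dominates all $K^2$ terms.

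**What the optimum keeps.** For two-state components with $\lambda\ge9/10$ and $N\ge k^2$, our upper and lower bounds differ by a factor $O(k^2)$, on a score that is exponential in $k$. Each recovered component uses up a constant factor of this slack. A maximizer can therefore recover only $O(\log k)$ components (Theorem 4.3). So the algebra objective has a masking effect of its own when the components far outnumber the budget. It occurs at the global optimum of the population objective, among components that are all equally slow.

## 2 Related Work

The closest result is that of Bogdanov and Mossel (2011). Two parties hold $\lambda$-correlated bit strings, and each extracts $k$ uniform bits. Their probability of agreement is at most $2^{-k(1-\lambda)/(1+\lambda)}$, and codes attain this up to a factor polynomial in $k$. Agreement measures the diagonal of the reduced transition matrix. Their construction therefore already gives our lower bound on the exponent for bits, but their upper bound does not control the off-diagonal entries. Guruswami and Radhakrishnan (2016) extend the problem to allow communication.

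The best earlier upper bound we know for the full score comes directly from hypercontractivity (Bonami, 1970; Nelson, 1973; Gross, 1975). Its exponent is $2\lambda^2/(1+\lambda^2)$, as recalled in Section 4.2.

For $K=2$, one two-state component is optimal, by the maximal correlation bound of Witsenhausen (1975). The analogous questions for mutual information go back to Courtade and Kumar (2014). Pichler, Piantanida and Matz (2018) settle the case of one bit on each side. Chandar and Tchamkerten (2014) show that codes can beat coordinates when many bits are kept on one side. Dikshtein, Ordentlich and Shamai (2022) study a two-sided bottleneck, and Geiger (2022) surveys such criteria for Markov chains. We know of no earlier determination of the exponent for the two-sided $\chi^2$ score, or of the structure of its many-state maximizers.

Several of our tools are classical. The Gaussian proof adapts the exponential martingales of Neveu (1976). The finite-state proofs follow the usual route from a one-component inequality to products. Passing from functions to sets by tensor powers goes back to Ahlswede and Gács (1976), and random caps are used as in Karger, Motwani and Sudan (1998). The new ingredients are the three-factor decomposition of Appendix A and the exchange argument of Appendix D.

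## 3 Preliminaries

**The system.** A *component* is a symmetric law $P_1$ on $\Omega\times\Omega$, with marginal $\mu_1$ and transfer operator $T_1$. The system is a present–future pair $(X,X')$ with law $P=P_1^{\otimes N}$, marginal $\mu$ and operator $T$. We treat three kinds of component.

- **(a) Two-state.** $\mu_1$ is uniform on $\{\pm1\}$, and $\mathbb E X_iX_i'=\lambda\in[9/10,1)$.
- **(b) Gaussian.** $(X_i,X_i')$ is a standard Gaussian pair of correlation $\lambda\in[3/5,1)$.
- **(c) Short lag.** $T_1=e^{tL}$, where $L$ is an irreducible reversible generator on a finite set of at least two states, and $0<t\le t_0(L)$. The constant $t_0(L)>0$ is fixed in Appendix B.3.

In all three cases $T$ is positive semidefinite. The letters $c,C$ denote positive constants that may depend on the component, but not on $N$, $K$ or $\phi$.

**The score.** An embedding $\phi:\Omega^N\to\{1,\dots,K\}$ has cells $A_u=\phi^{-1}(u)$. Put $\mu_u=\mu(A_u)$ and $P_{uv}=P(A_u\times A_v)$. The algebra objective and its optimum are
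$$S(\phi)=\|T_\phi\|_{\mathrm{HS}}^2=\sum_{u,v}\frac{P_{uv}^2}{\mu_u\mu_v},\qquad V_N(K)=\sup_\phi S(\phi).$$
Null cells are omitted from all such sums.

**The hypercontractive index.** A *density* is a nonnegative function of mean one. Let $\alpha$ be the largest number in $[1,2]$ such that
$$\langle f^{\alpha/2},T_1f^{\alpha/2}\rangle\le1\quad\text{for every density }f\text{ on }\Omega.\tag{1}$$
We write
$$p=\alpha-1,\qquad\gamma=1-2p=3-2\alpha.$$
In cases (a) and (b), the theorems of Bonami and Nelson give $\alpha=2/(1+\lambda)$. Hence $p=(1-\lambda)/(1+\lambda)$ and $\gamma=(3\lambda-1)/(1+\lambda)$.

**Recovery.** For two-state components define
$$\operatorname{rec}_i(\phi)=\mathbb E\big[\mathbb E[X_i\mid\phi(X)]^2\big]\in[0,1].$$
The best prediction of $X_i'$ from $\phi(X)$ has $R^2=\lambda^2\operatorname{rec}_i(\phi)$, and the best prediction from $X$ has $R^2=\lambda^2$. So $\operatorname{rec}_i$ is the fraction of the predictable variance that the embedding retains.

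## 4 Framework and Results

### 4.1 The Optimum and Its Maximizers

**Theorem 4.1 (Upper bound).** *In cases (a), (b) and (c), for every $N$ and every embedding with $K$ values,*
$$S(\phi)\le\sum_u\mu_u^{2p}\le K^\gamma.$$

Equivalently, a score of $S$ requires at least $S^{1/\gamma}$ states, however many components are available.

**Theorem 4.2 (The exponent is attained).**

1. *In cases (a), (b) and (c), $\sup_NV_N(K)=K^{\gamma-o(1)}$ as $K\to\infty$.*
2. *In case (a), for all $k\ge2$ and $N\ge1$,*
$$V_N(2^k)\ge c\,k^{-2}e^{-Ck^2/N}\,2^{\gamma k}.$$

**Theorem 4.3 (Maximizers keep few components).**

1. *In cases (a) and (c), if $j$ of the components are functions of $\phi$, then $S(\phi)\le e^{-cj}K^\gamma$.*
2. *In case (a), for all $k\ge2$ and $N\ge1$, every maximizer $\phi$ among embeddings with $2^k$ values satisfies*
$$\sum_{i=1}^N\operatorname{rec}_i(\phi)^2\le C\Big(\log k+\frac{k^2}{N}\Big).$$
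*In particular, if $N\ge k^2$, at most $C\varepsilon^{-2}\log k$ components have $\operatorname{rec}_i(\phi)\ge\varepsilon$.*

For the embedding $\phi(x)=(x_1,\dots,x_k)$ the sum in part 2 equals $k$. For a maximizer it is $o(k)$ whenever $k\to\infty$ and $N/k\to\infty$. The proofs are in Appendices A–D.

### 4.2 Connection with Other Bounds

**The diagonal.** Hypercontractivity gives $P_{uu}\le\mu_u^\alpha$, so the diagonal terms of $S(\phi)$ sum to at most $\sum_u\mu_u^{2p}$. Theorem 4.1 says that the same bound holds with all the off-diagonal terms included.

**Quantizing one side.** In cases (a) and (b), dropping the quantization of the future and applying hypercontractivity gives
$$S(\phi)\le\sum_u\frac{\|T\mathbf 1_{A_u}\|_2^2}{\mu_u}\le\sum_u\mu_u^{\frac{1-\lambda^2}{1+\lambda^2}}\le K^{\frac{2\lambda^2}{1+\lambda^2}}.$$
This exponent exceeds $\gamma$ by $(1-\lambda)^3/\big((1+\lambda)(1+\lambda^2)\big)$. The difference is numerically small: $0.529$ against $0.5$ at $\lambda=0.6$, and $0.8950$ against $0.8947$ at $\lambda=0.9$. Any positive difference, however, leaves a slack exponential in $k$. The argument for Theorem 4.3 would then give $O(k)$ in place of $O(\log k)$.

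**Whole components.** At $\lambda=0.9$, a bit spent on a whole component multiplies the score by $1.81$. The optimal factor per bit is $2^{17/19}\approx1.86$.

In case (c), Appendix B.3 shows that $\gamma=1-2\varrho t+o(t)$, where $\varrho$ is the log-Sobolev constant of $L$. Consider the ten-state ring walk that idealizes the slow components of Kozdoba and Mannor, with unit hop rate. Since $2\varrho$ is at most the spectral gap $1-\cos(\pi/5)$ (Diaconis and Saloff-Coste, 1996), the optimal exponent is at least $1-0.191\,t-o(t)$. Whole rings give only $1-2t/\log10+o(t)\approx1-0.869\,t$.

## 5 Conclusion, Limitations, and Future Work

We determined the growth exponent of the algebra objective under a finite-state budget for three families of slow product systems. For two-state components we also showed that, when $N\ge k^2$, maximizers recover exponentially fewer components than the budget could hold.

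These results are consistent with the budget theorem of Kozdoba and Mannor, which concerns a budget large enough to lose nothing. They do not bear on that paper's experiments, which are in the same regime. Theorem 4.3 is asymptotic, and our constants are large. It bounds the recovery of individual components, and allows a maximizer to carry a little information about each of very many.

We do not claim that the thresholds $9/10$ and $3/5$ are optimal. Some threshold is needed, since $(3\lambda-1)/(1+\lambda)\le0$ for $\lambda\le1/3$. The exponent for weakly correlated components remains open. So does the question of whether the $\log k$ in Theorem 4.3 can be removed.

# Supplementary Material

## Contents

- **A. The Three-Factor Lemma.** The reduction of the score to three families of random variables with mean at most one.
- **B. Proof of Theorem 4.1.** The construction of these families for each kind of component.
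- **C. Proof of Theorem 4.2.** Codes, including codes confined to a prescribed set.
- **D. Proof of Theorem 4.3.** The exchange argument for maximizers.

## A The Three-Factor Lemma

Let $G_{uv}$ be the event $\{X\in A_u,\ X'\in A_v\}$.

**Lemma A.1.** *Let $Z,M_u,M_v',M_{uv}$ be nonnegative random variables on a probability space carrying $(X,X')$. Suppose that every $M_u$, $M'_v$ and $M_{uv}$ has mean at most one, and that*
$$M_{uv}^2\,M_u\,M_v'\ge Z^4(\mu_u\mu_v)^{-2\alpha}\quad\text{almost surely on }G_{uv}.$$
*Then*
$$\sum_{u,v}\frac{\mathbb E[Z;G_{uv}]^2}{\mu_u\mu_v}\le\sum_u\mu_u^{2p}.\tag{2}$$

*Proof.* Put $w_{uv}=\mathbb E[M_u;G_{uv}]$ and $w'_{uv}=\mathbb E[M_v';G_{uv}]$. The events are disjoint, so $\sum_vw_{uv}\le1$ and $\sum_uw'_{uv}\le1$. Take fourth roots in the hypothesis and apply Hölder's inequality with exponents $2,4,4$:
$$\mathbb E[Z;G_{uv}]\le(\mu_u\mu_v)^{\alpha/2}(w_{uv}w'_{uv})^{1/4}.$$
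The $(u,v)$ term of (2) is therefore at most
$$(\mu_u\mu_v)^p\sqrt{w_{uv}w'_{uv}}\le\tfrac12\big(\mu_u^{2p}w_{uv}+\mu_v^{2p}w'_{uv}\big).$$
Sum over $u$ and $v$. ∎

For finite $\Omega$ we build the factors one component at a time. Attach to each density $f$ on $\Omega$ a function $\xi_f:\Omega\to\mathbb R$, to be chosen later. Write $\nabla\xi(x,x')=\xi(x)-\xi(x')$, and set
$$M_f(x,x')=f(x)^\alpha e^{-\nabla\xi_f},\qquad M_{f,g}(x,x')=f(x)^{\alpha/2}g(x')^{\alpha/2}e^{(\nabla\xi_f-\nabla\xi_g)/2}.$$
For any choice of the $\xi_f$, the exponentials cancel in the product
$$M_{f,g}(x,x')^2\,M_f(x,x')\,M_g(x',x)=\big(f(x)g(x')\big)^{2\alpha}.\tag{3}$$

For a cell $A_u$ and $x\in\Omega^N$, let $f_{u,i}^x$ be the density of $X_i$ given $X_{<i}=x_{<i}$ and $X\in A_u$. Set it to $1$ if this event is null. By the chain rule, $\prod_if_{u,i}^x(x_i)=1/\mu_u$ for $x\in A_u$.

**Lemma A.2.** *Let $\Omega$ be finite. Suppose that, under $P_1$ and for all densities $f,g$,*
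$$\mathbb EM_{f,g}\le1,\qquad\mathbb EM_f\le e^{-h(f)},\qquad h(f)\ge0.$$
*Then (2) holds for every $N$ and $\phi$, with*
$$Z=\exp\Big(\tfrac14\sum_ih\big(f^X_{\phi(X),i}\big)\Big)\ge1.$$

*Proof.* Abbreviate $f_i=f^X_{u,i}$ and $g_i=f^{X'}_{v,i}$, and take
$$M_u=\prod_ie^{h(f_i)}M_{f_i}(X_i,X_i'),\qquad M_v'=\prod_iM_{g_i}(X_i',X_i),\qquad M_{uv}=\prod_iM_{f_i,g_i}(X_i,X_i').$$
The densities $f_i,g_i$ depend only on the pairs before $i$, and $P_1$ is symmetric. Integrating out the pairs in the order $N,\dots,1$ shows that each product has mean at most one. Identity (3) gives the remaining hypothesis of Lemma A.1. ∎

## B Proof of Theorem 4.1

*Sketch.* The natural choice is $\xi_f=\frac\alpha2\log f$, for which $\mathbb EM_f\le1$ is exactly (1). The price is an extra exponential in $M_{f,g}$. It acts only when the component moves, so a slow component can afford it. On a finite state space the logarithm must be clipped where $f$ is small, and the slack in (1) at such $f$ pays for the clipping.

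In each case $2p\le1$, so $\sum_u\mu_u^{2p}\le K^\gamma$ by concavity. It remains to prove the first inequality of the theorem.

### B.1 Gaussian Components

Write $(X,X')=(W_1,W_1')$, where $W,W'$ are standard Brownian motions in $\mathbb R^N$ with correlation $\lambda$ in each coordinate. The processes $\Sigma=(W+W')/2$ and $D=(W-W')/2$ are independent, with variance rates $1/\alpha$ and $p/\alpha$. For a continuous local martingale $Y$ started at zero, let $\mathcal E(Y)=\exp(Y_1-\frac12\langle Y\rangle_1)$. It has mean at most one.

Fix $\eta>0$, and let $f_u=(\mathbf 1_{A_u}+\eta)/(\mu_u+\eta)$. This density is bounded and bounded away from zero. Martingale representation therefore gives square-integrable predictable processes $a_u,b_v$ with
$$f_u(X)=\mathcal E\Big(\int a_u\cdot dW\Big),\qquad f_v(X')=\mathcal E\Big(\int b_v\cdot dW'\Big).$$
Writing $a=a_u$ and $b=b_v$, define
$$M_u=\mathcal E\Big(\alpha\!\int a\cdot d\Sigma\Big),\qquad M_v'=\mathcal E\Big(\alpha\!\int b\cdot d\Sigma\Big),$$
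$$M_{uv}=\mathcal E\Big(\frac\alpha2\int(a+b)\cdot d\Sigma+\alpha\!\int(a-b)\cdot dD\Big).$$
The stochastic integrals in $\log(M_{uv}^2M_uM_v')$ sum to $2\alpha\int a\cdot dW+2\alpha\int b\cdot dW'$. The quantity subtracted from them is
$$\int_0^1\Big(\frac\alpha4|a+b|^2+\alpha p|a-b|^2+\frac\alpha2\big(|a|^2+|b|^2\big)\Big)\le\alpha\int_0^1\big(|a|^2+|b|^2\big).$$
The inequality uses $p\le1/4$, which is the assumption $\lambda\ge3/5$. Hence $M_{uv}^2M_uM_v'\ge\big(f_u(X)f_v(X')\big)^{2\alpha}$.

Apply Lemma A.1 with the constant $Z=\min_u\big(\mu_u/(\mu_u+\eta)\big)^\alpha$, the minimum taken over non-null cells, and let $\eta\to0$. ∎

### B.2 Two-State Components

Here $p\le1/19$. A component stays with probability $1/\alpha$ and flips with probability $p/\alpha$. Write a density as
$$f(x)=1+mx=\frac{e^{ax}}{\cosh a},\qquad m=\tanh a.$$
Define $a_0$ by $e^{\alpha a_0}=7$. Let $\tau(a)$ be $a$ clipped to $[-a_0,a_0]$, and choose $\xi_f(x)=\frac\alpha2\tau(a)x$. We verify the hypotheses of Lemma A.2 with
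$$h(f)=\frac{p}{60}\,m^4.\tag{4}$$
All the factors are continuous in $m\in[-1,1]$, so we may assume that $a$ is finite.

**The slack in (1).** Put $\sigma(a)=\alpha\cosh^\alpha a-\cosh\alpha a-p$. Then
$$\frac{\sigma(a)}{\cosh^\alpha a}=p\big(1-(1-m^2)^{\alpha/2}\big)-\Big(\frac{(1+m)^\alpha+(1-m)^\alpha}{2}-1\Big).$$
Expand $1-(1-m^2)^{\alpha/2}=\sum_{j\ge1}c_jm^{2j}$. The coefficients satisfy
$$c_j=\frac{\alpha(2-\alpha)(4-\alpha)\cdots(2j-2-\alpha)}{2\cdot4\cdots2j}>0,\qquad\binom{\alpha}{2j}=p\,c_j\prod_{l=2}^j\Big(1-\frac{\alpha}{2l-1}\Big).$$
The last product is $1$ for $j=1$ and at most $1-\alpha/3$ for $j\ge2$. Therefore
$$\sigma(a)\ge\frac{p\alpha}{3}\cosh^\alpha a\sum_{j\ge2}c_jm^{2j}.$$
The sum is at least $c_2m^4=(1-p^2)m^4/8$. It also equals $1-\cosh^{-\alpha}a-\alpha m^2/2$. These two facts give
$$\sigma(a)\ge\frac{p\alpha}{25}\,m^4\cosh^\alpha a\ge0,\qquad\sigma(a)\ge p\Big(\frac{1-p^2}{6}\cosh^\alpha a-\frac\alpha3\Big).\tag{5}$$

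**The bound on $M_f$.** Direct computation gives
$$\alpha\cosh^\alpha a\,\big(1-\mathbb EM_f\big)=\sigma(a)-p\big(\cosh\alpha(a-\tau(a))-1\big).$$
If $|a|\le a_0$, the last term vanishes, and (5) gives $1-\mathbb EM_f\ge pm^4/25$. If $|a|>a_0$, then
$$\cosh\alpha(a-\tau(a))-1\le\frac12\Big(\frac{e^{\alpha|a|}}{7}-1\Big)\le\frac{2^\alpha}{14}\cosh^\alpha a-\frac12.$$
Since $\alpha/3\le1/2$, the second bound in (5) yields
$$1-\mathbb EM_f\ge\frac p\alpha\Big(\frac{1-p^2}{6}-\frac{2^\alpha}{14}\Big)\ge\frac{19p}{20}\,(0.1662-0.1482)\ge\frac p{60}.$$
In both cases $\mathbb EM_f\le1-h(f)\le e^{-h(f)}$.

**The bound on $M_{f,g}$.** Let $g$ have parameter $b$, and put
$$s=\frac{a+b}2,\qquad y=\frac{a-b}2,\qquad z=\frac{\tau(a)-\tau(b)}2,\qquad H=\sqrt{\cosh^2s+\sinh^2y}.$$
Since $H^2=\cosh a\cosh b$, the inequality $\mathbb EM_{f,g}\le1$ reads
$$\cosh\alpha s+p\cosh\alpha(y+z)\le\alpha H^\alpha.\tag{6}$$
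It is unchanged by swapping $a$ and $b$ or by negating both. So assume $a\ge|b|$. Then $s,y\ge0$ and $0\le z\le\min(y,a_0)$.

If $z=0$, then $\mathbb EM_{f,g}=\langle f^{\alpha/2},T_1g^{\alpha/2}\rangle\le1$, by (1) and Cauchy–Schwarz.

Suppose $z>0$. Then $b<a_0$, so $\tau(b)\ge b$ and hence $b\le a_0-2z$. Because $\sigma(s)\ge0$, it suffices to prove
$$p\cdot\frac{\cosh\alpha(y+z)-1}{\cosh\alpha y-1}\cdot\frac{\cosh\alpha y-1}{\alpha(H^\alpha-\cosh^\alpha s)}\le1.\tag{7}$$
Using $z\le y$, the first fraction is
$$e^{\alpha z}\Big(\frac{1-e^{-\alpha(y+z)}}{1-e^{-\alpha y}}\Big)^2\le e^{\alpha z}(1+e^{-\alpha y})^2.$$

For the second fraction, $\sigma(y)\ge0$ gives $\cosh\alpha y-1\le\alpha(\cosh^\alpha y-1)$. By convexity, the chord slope of $w\mapsto w^\alpha$ on $[\cosh s,H]$ is at least its chord slope on $[1,\cosh y]$. Moreover $H^2-\cosh^2s=\cosh^2y-1$, which also gives $H-\cosh s\le\cosh y-1$. The second fraction is therefore at most
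$$\frac{\cosh y-1}{H-\cosh s}=\frac{H+\cosh s}{\cosh y+1}\le1+\frac{2(\cosh s-1)}{\cosh y+1}\le1+\frac{2e^{b}}{(1+e^{-y})^2},$$
where we used $s-y=b$.

Multiply the two bounds and use $z\le y\le\alpha y$ and $b\le a_0-2z$. The product of the fractions is at most
$$2+2\cosh\alpha z+2e^{a_0-(2-\alpha)z}.$$
This is convex in $z\in[0,a_0]$. It is at most $18$ at $z=0$, and equals $9+\frac17+2\cdot7^{p/\alpha}<14$ at $z=a_0$. Since $p\le1/19$, (7) follows. Lemma A.2 completes case (a). ∎

### B.3 Reversible Chains at Short Lag

In this subsection the constants depend only on $L$, unless marked otherwise. Write $\mathcal D(F)=-\langle F,LF\rangle$ and $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. The log-Sobolev constant is $\varrho=\inf\mathcal D(\sqrt f)/\operatorname{Ent}f$, over nonconstant densities. Put
$$\Psi(f)=\mathcal D(\sqrt f)-\varrho\operatorname{Ent}f.$$
By homogeneity, $\Psi\ge0$ on all nonnegative functions.

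**Slack near the boundary.** Suppose a density $f$ has a zero. By irreducibility it has a zero with a neighbor where $f>0$. Raising $\sqrt f$ to $\epsilon$ at that zero lowers $\mathcal D(\sqrt f)$ to first order in $\epsilon$, and changes the entropy by $O(\epsilon^2\log(1/\epsilon))$. Hence $\Psi(f)>0$. By compactness there are $c_0,\eta_0>0$ such that $\Psi(f)\ge3c_0$ for all densities with $\min f\le\eta_0$.

Testing (1) on a point mass gives $p=O(t)$. With $F=f^{\alpha/2}$, Taylor expansion then gives, uniformly over densities,
$$\langle F,T_1F\rangle=1+p\operatorname{Ent}f-t\,\mathcal D(\sqrt f)+o(t).$$
Testing (1) on near-minimizers for $\varrho$ shows that $p\le\varrho t+o(t)$. So for small $t$,
$$\langle F,T_1F\rangle\le1-2c_0t\quad\text{whenever }\min f\le\eta_0.\tag{8}$$

**The bound on $M_f$.** Choose $\xi_f=\log\max(F,\eta)$, with $0<\eta\le\min(\eta_0,1)$. If $\min F\ge\eta$, then $M_f=F(x)F(x')$, and (1) gives $\mathbb EM_f\le1$.

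Otherwise $\min f<\eta$, so (8) applies. We have $M_f=F(x)^2$ on the diagonal, and $M_f\le F(x)\big(F(x')+\eta\big)$ off it. The off-diagonal mass of $P_1$ is $O(t)$, and $F$ is uniformly bounded. Thus $\mathbb EM_f\le1-2c_0t+C\eta t$. Fix $\eta$ so that $C\eta\le c_0$. We may then take $h(f)=c_0t$ when $f$ has a zero, and $h(f)=0$ otherwise.

**The bound on $M_{f,g}$.** Let $G=g^{\alpha/2}$ and $\zeta=(\xi_f-\xi_g)/2$. Then $\|\zeta\|_\infty\le\|F-G\|_\infty/(2\eta)$, which is bounded, and
$$\mathbb EM_{f,g}=\langle F,T_1G\rangle+\int F(x)G(x')\big(e^{\nabla\zeta}-1\big)\,dP_1.$$
The integrand vanishes on the diagonal. By symmetry $\int F(x)F(x')\nabla\zeta\,dP_1=0$, so the term linear in $\zeta$ equals $\int F(x)(G-F)(x')\nabla\zeta\,dP_1$. Both this term and the quadratic remainder are at most $C_\eta t\|F-G\|_2^2$.

On the other hand, (1) gives, for small $t$,
$$\langle F,T_1G\rangle\le1-\tfrac12\langle F-G,T_1(F-G)\rangle\le1-\tfrac14\|F-G\|_2^2.$$
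Choose $t_0(L)$ so that, for all $t\le t_0(L)$, these estimates hold, $2C_\eta t\le1/4$, and $2p\le1$. Then $\mathbb EM_{f,g}\le1$, and Lemma A.2 completes case (c). ∎

**Remark B.1.** Gross's theorem states that $\|e^{sL}\|_{q\to2}\le1$ for $q=1+e^{-4\varrho s}$ (Diaconis and Saloff-Coste, 1996). Taking $s=t/2$ gives $p\ge\tanh(\varrho t)$. Together with the upper bound on $p$ above, this yields $\gamma=1-2\varrho t+o(t)$.

## C Proof of Theorem 4.2

For $\theta\ge1$, let $\Gamma(r)$ be the probability that two standard Gaussians of correlation $r$ both exceed $\theta$. It is nondecreasing in $r$, by Slepian's inequality. We use two estimates:
$$\Gamma(r)\le e^{-\theta^2(1-r)}\quad(|r|\le1),\qquad\Gamma(r)\ge c\,\theta^{-2}e^{-\theta^2/(1+r)}\quad(0\le r\le\lambda).\tag{9}$$
The first is the tail bound for the sum of the two variables, combined with $1/(1+r)\ge1-r$. The second follows by integrating their density over $[\theta,\theta+1/\theta]^2$.

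### C.1 The Exponent

Fix $\beta\in(\alpha,2)$. We first find a set $B$, in some power of $\Omega$, with $P(B\times B)>\mu(B)^\beta$.

In case (b), a half-line $[\theta,\infty)$ with large $\theta$ works, by (9).

For finite $\Omega$, maximality of $\alpha$ gives a density $f$ with $\kappa=\langle f^{\beta/2},T_1f^{\beta/2}\rangle>1$. The function $f^{\otimes n}$ has at most $(n+1)^{|\Omega|}$ level sets $B_w=\{f^{\otimes n}=w\}$, and $w\mu(B_w)\le1$ for each. Suppose none of them had the required property. The triangle inequality for the seminorm $\langle\cdot,T\cdot\rangle^{1/2}$ would then give
$$\kappa^{n/2}\le\sum_w\big(w\mu(B_w)\big)^{\beta/2}\le(n+1)^{|\Omega|},$$
which fails for large $n$.

Necessarily $0<\mu(B)<1$. Choose a Cartesian power of $B$ whose measure $q$ lies in $[\mu(B)/(4K),\,1/(4K)]$. Place $K-1$ copies $B_u$ of it on disjoint blocks of components. Let $A_u=B_u\setminus\bigcup_{v\ne u}B_v$, and let the last cell be the remainder. By independence of the blocks,
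$$P_{uu}\ge q^\beta(1-2Kq)\ge q^\beta/2,\qquad\mu_u\le q.$$
The score is at least $\frac14(K-1)q^{2\beta-2}\ge c_\beta K^{3-2\beta}$. Letting $\beta\downarrow\alpha$ and using Theorem 4.1 proves part 1. ∎

### C.2 Codes Inside a Prescribed Set

Part 2 follows from the next lemma, with $U$ the whole cube, $J=K-1$, and one more cell for the remainder. Appendix D needs the lemma for general $U$.

**Lemma C.1.** *In case (a), let $K=2^k$ with $k\ge2$. There is $\delta=ck^{-2}e^{-Ck^2/N}\le1$ with the following property. For every set $U$ of measure $\epsilon>0$ and every $1\le J\le K$, there are at most $J$ disjoint sets $B_j\subseteq U$ with*
$$\sum_j\frac{P(B_j\times B_j)^2}{\mu(B_j)^2}\ge\delta\,\epsilon^8J^\gamma.$$

*Proof.* Put $\theta^2=2\log(2J)$, $\ell=\log(2/\epsilon^2)$ and $\eta=\sqrt{2\ell/N}$. Then $1\le\theta^2\le3k$, and
$$\theta^2\eta\le\ell+\frac{\theta^4}{2N}.\tag{10}$$
Since $T$ is positive semidefinite and fixes constants, $P(U\times U)\ge\epsilon^2$.

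If $\eta>1/2$, then (10) gives $J\le e^{\ell+\theta^4/(2N)}$. The single set $U$ scores at least $\epsilon^2\ge\frac12\epsilon^4e^{-\theta^4/(2N)}J$, which suffices.

Assume $\eta\le1/2$, and write $r(x,x')=\langle x,x'\rangle/N$. Hoeffding's inequality gives $P(r<\lambda-\eta)\le e^{-N\eta^2/2}=\epsilon^2/2$. So the pairs in $U\times U$ with $r\ge\lambda-\eta$ have mass at least $\epsilon^2/2$.

Draw independent standard Gaussian vectors $g_1,\dots,g_J$ in $\mathbb R^N$, and set
$$H_j=\{x:\langle g_j,x\rangle\ge\theta\sqrt N\},\qquad B_j=(U\cap H_j)\setminus\bigcup_{i\ne j}H_i.$$
A fixed point lies in $H_i$ with probability at most $\frac12e^{-\theta^2/2}=1/(4J)$. Hence both points of a fixed pair in $U\times U$ lie in $B_j$ with probability at least $\Gamma(r)/2$. Using (9) and $1/(1+\lambda-\eta)\le\alpha/2+\eta$, and averaging over the vectors,
$$\mathbb E\,P(B_j\times B_j)\ge c\,\epsilon^2\theta^{-2}e^{-\alpha\theta^2/2-\theta^2\eta}.$$
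The first estimate in (9) gives
$$\mathbb E\,\mu(B_j)^2\le\int\Gamma(r)\,d(\mu\otimes\mu)\le e^{-\theta^2}\cosh^N(\theta^2/N)\le e^{-\theta^2+\theta^4/(2N)}.$$
By Cauchy–Schwarz and (10), with empty sets contributing zero,
$$\mathbb E\,\frac{P(B_j\times B_j)^2}{\mu(B_j)^2}\ge\frac{\big(\mathbb E\,P(B_j\times B_j)\big)^2}{\mathbb E\,\mu(B_j)^2}\ge c\,\epsilon^8\theta^{-4}e^{-3\theta^4/(2N)}(2J)^{-2p}.$$
Sum over $j$, and choose vectors for which the sum is at least its mean. ∎

## D Proof of Theorem 4.3

**Part 1.** If $X_i$ is a function of $\phi(X)$, then $f^X_{\phi(X),i}$ is a point mass. On point masses $h$ equals a positive constant $h_0$, by (4) in case (a) and by Appendix B.3 in case (c). So $Z\ge e^{jh_0/4}$ in Lemma A.2, and (2) gives $e^{jh_0/2}S(\phi)\le K^\gamma$. ∎

**Part 2.**

*Sketch.* The slack in the upper bound shows that states at which $\phi$ resolves many components contribute little to the score. A maximizer cannot have a large set that contributes little, because a code placed inside that set would improve it. So such states are rare.

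Let $\phi$ be a maximizer with $K=2^k$ values. Let $r_\phi$ equal $P_{uv}/(\mu_u\mu_v)$ on $A_u\times A_v$, and define
$$\nu(U)=\mathbb E\big[r_\phi(X,X');\,X\in U\big].$$
This is the part of the score contributed by the states in $U$. The total mass of $\nu$ is $S(\phi)\le K^\gamma$.

**Step 1: resolved states contribute little.** Put
$$m_i=\mathbb E[X_i\mid X_{<i},\phi(X)],\qquad Q=\sum_im_i^4.$$
Both are functions of $X$. By (4), inequality (2) holds with $Z=e^{pQ/240}$. Cauchy–Schwarz gives
$$\int e^{pQ/240}\,d\nu=\sum_{u,v}\frac{P_{uv}\,\mathbb E[Z;G_{uv}]}{\mu_u\mu_v}\le\sqrt{S(\phi)\,K^\gamma}\le K^\gamma.$$
Hence, for every $y\ge0$,
$$\nu(Q>y)\le K^\gamma e^{-py/240}.\tag{11}$$

**Step 2: every large set contributes.** Let $\mu(U)=\epsilon>0$, and put $\beta=\delta\epsilon^8$, with $\delta$ from Lemma C.1. We claim that
$$\nu(U)\ge K^\gamma(\beta/16)^{1/(2p)}.\tag{12}$$
Put $w=K(\beta/16)^{1/(2p)}<K$. Since $\gamma+2p=1$, the right side of (12) equals $\beta w^\gamma/16$.

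Suppose first that $w<1$. Since $\mathbb E[1/r_\phi]\le1$, Cauchy–Schwarz gives $\nu(U)\ge\epsilon^2\ge\beta$, and (12) holds.

Otherwise let $J=\lfloor w\rfloor$, so that $w/2\le J<K$. Let $U'$ be the union of the $J+1$ cells of smallest $\nu$-mass, counting empty cells. Then
$$\nu(U')\le(J+1)K^{\gamma-1}\le2J^\gamma(J/K)^{2p}\le\beta J^\gamma/8.$$
Put $R=U\cup U'$. Form a new embedding with at most $K$ cells, namely:

- the sets $A_u\setminus R$, for the other $K-J-1$ labels;
- the at most $J$ subsets of $U$ given by Lemma C.1;
- one cell for everything left.

Let $P^-_{uv}=P\big((A_u\setminus R)\times(A_v\setminus R)\big)$ for all $u,v$. We have $(P^-_{uv})^2\ge P_{uv}^2-2P_{uv}(P_{uv}-P^-_{uv})$, and removing $R$ can only decrease the denominators. So the pairs of cells in the first group contribute at least
$$S(\phi)-2\,\mathbb E\big[r_\phi;\ X\in R\text{ or }X'\in R\big]\ge S(\phi)-4\nu(U)-4\nu(U'),$$
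where we used the symmetry of $P$. The diagonal terms of the second group contribute at least $\beta J^\gamma$. All other terms are nonnegative.

Since $\phi$ is a maximizer, $4\nu(U)+4\nu(U')\ge\beta J^\gamma$. Therefore $\nu(U)\ge\beta J^\gamma/8\ge\beta w^\gamma/16$, which is (12).

**Step 3: conclusion.** Apply (11) and (12) to $U=\{Q>y\}$, whenever this set is nonempty. They give
$$\mu(Q>y)\le(16/\delta)^{1/8}e^{-p^2y/960}.$$
Integrating the smaller of this bound and $1$ over $y\ge0$,
$$\mathbb EQ\le\frac{960}{p^2}\Big(1+\frac18\log\frac{16}{\delta}\Big)\le C\Big(\log k+\frac{k^2}{N}\Big).$$
Finally, two applications of Jensen's inequality give
$$\mathbb Em_i^4\ge\mathbb E\big[\mathbb E[X_i\mid\phi(X)]^4\big]\ge\operatorname{rec}_i(\phi)^2.$$
Summing over $i$ proves the theorem. ∎
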